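# Higher-Order Minmax Regret for Statistical Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirano and Porter found the leading term of the local minmax regret for choosing between two treatments. We expand the minmax regret itself, over all rules and over a fixed compact parameter set. We assume an i.i.d. sample from a smooth parametric model, and that the hardest parameter values are not created by the boundary of the set. The Gaussian approximation then has relative error $O(n^{-1})$. If the efficient score is nonlattice at the hardest values, we find the exact $n^{-1}$ term. If the hardest value is unique and nondegenerate and a Cramér condition holds, we also find the exact $n^{-3/2}$ term. The maximum likelihood plug-in rule does not in general attain these expansions. We construct rules that do.

## 1 Introduction

A planner who uses a sample to choose between two treatments will sometimes choose the worse one. Manski (2004) proposed ranking treatment rules by the largest expected welfare loss, or regret, that such mistakes can cause. Exact solutions are known in special models, such as those of Stoye (2009) and Tetenov (2012). In most models one has to approximate.

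The basic approximation is due to Hirano and Porter (2009; Theorem 1 of their working paper). Let $g(\theta)$ be the welfare gain from treatment, and let $\sigma^2(\theta)$ be the efficiency bound for estimating it. Near a point $\theta_0$ with $g(\theta_0)=0$, the local minmax regret is asymptotically $\kappa\sigma(\theta_0)/\sqrt n$, where $\kappa\approx0.17$. The bound is attained by treating when an efficient estimate of $g$ is positive. Later work covers nonlinear regret (Kitagawa, Lee, and Qiu 2022), sampling design (Adusumilli 2022; Kato 2024), several treatments (Joo 2025), and partial identification (Kido 2023; Montiel Olea, Qiu, and Stoye 2026). These asymptotic results identify leading terms. They therefore do not distinguish among the many rules that are optimal to first order.

This paper finds the next terms, at the price of i.i.d. sampling and stronger smoothness. Let $R_n^*$ be the minmax regret over a compact parameter set, and let $\sigma_*$ be the largest value of $\sigma$ at the points of the set where $g=0$. When the maximizer is unique, interior, and nondegenerate, and a Cramér condition holds, we show that

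$$
R_n^*=\frac{\kappa\sigma_*}{\sqrt n}\Big\{1+\frac{c_*}{n}-\frac{d_*}{n^{3/2}}+o(n^{-3/2})\Big\},
$$

with explicit constants. The $n^{-1}$ term needs only a nonlattice score, and allows multiple and degenerate maximizers. The constant $c_*$ includes the value of a Gaussian estimation game for the nuisance parameter. The constant $d_*$ is a weighted trace norm of the curvature of the surface $g=0$.

The plug-in rule generally falls short already at relative order $n^{-1/2}$. Moving its cutoff removes that loss. In curved models a loss of order $n^{-1}$ can remain, which we remove by a correction based on the observed information.

The closest earlier work is the third-order theory of tests. Pfanzagl and Wefelmeyer (1978) determine power up to $o(n^{-1})$ for asymptotically similar tests with nuisance parameters. Amari (1985) expresses such power losses through curvatures, which correspond to our matrices $A$ and $\Omega$. A minmax rule need not be similar or everywhere efficient. It can give up accuracy at easy nuisance values to gain it at hard ones. The estimation game and the $n^{-3/2}$ term both come from this freedom, and to our knowledge both are new. Second-order minmax theory for estimation goes back to Levit (1980) and Bickel (1981). Sudijono, Dobriban, and Tchetgen Tchetgen (2026) develop it for estimating treatment effects.

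Several tools are borrowed. Our expansions follow Bhattacharya and Ghosh (1978), with a conditioning device familiar from Bickel, Götze, and van Zwet (1986). The principle that a small perturbation of a likelihood ratio has a quadratic cost is from Bickel, Chibisov, and van Zwet (1981) and Chibisov (1985). The Gaussian game is solved by a calculation of the type in Pinsker (1980).

Section 2 states the problem. Section 3 introduces the rules and priors. Section 4 solves the Gaussian game and gives the main theorem, and Section 5 concludes. Proofs are in the Appendix.

## 2 The Treatment Assignment Problem

As in Hirano and Porter, we fix a covariate value and suppress it. The data $Z_1,\dots,Z_n$ are i.i.d. with density $f(z,\theta)>0$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^k$. A rule $\delta$ maps the data to a treatment probability. Its regret, which is the risk under their Loss C, and the minmax regret over a compact set $K\subset\Theta$ are

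$$
R_n(\delta,\theta)=g(\theta)\big[1(g(\theta)>0)-E_\theta\delta\big],\qquad R_n^*=\inf_\delta\sup_{\theta\in K}R_n(\delta,\theta).
$$

The infimum is over all rules. Write $\ell=\log f$, and let $I_\theta$ be the Fisher information. Dots denote derivatives in $\theta$, and $I$ without a subscript is the identity matrix.

**Assumption 1** *The model is identified, $I_\theta$ is nonsingular, and $g$ and $\ell(z,\cdot)$ are infinitely differentiable. For every compact $K'\subset\Theta$, every multi-index $\alpha\ge0$, and every $j\ge1$,*
$$\sup_{\theta\in K'}E_\theta\sup_{\theta'\in K'}|\partial^\alpha\ell(Z,\theta')|^j<\infty .$$

Define

$$
\sigma^2=\dot g'I_\theta^{-1}\dot g,\qquad M=\{g=0\},\qquad \sigma_*=\max_{M\cap K}\sigma,\qquad M_*=\{p\in M\cap K:\sigma(p)=\sigma_*\}.
$$

**Assumption 2** *The set $M\cap K$ is nonempty and $\sigma_*>0$. Each point of $M_*$ is a local maximizer of $\sigma$ on $M$. The points of $M_*$ that are interior to $K$ are dense in $M_*$.*

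The last two requirements are automatic when $M_*$ lies in the interior of $K$.

Throughout, $\epsilon=n^{-1/2}$. Let $\kappa(x)=\max_{t>0}t\Phi(x-t)$ and $\kappa=\kappa(0)$. The maximizer at $x=0$ is $\tau\approx0.752$, and it satisfies $\Phi(-\tau)=\tau\phi(\tau)$.

## 3 Smooth Parametric Models

Assumptions 1 and 2 are maintained from now on.

### 3.1 Local Parametrization

Where $\sigma>0$, put $\nu=I_\theta^{-1}\dot g/\sigma$. Then $\psi=\nu'\dot\ell$ is the standardized efficient score. The field $\nu$ has unit length and is orthogonal to $M$ in the Fisher metric. Its integral curve $s\mapsto\theta(p,s)$ through $p\in M$ is called a *normal curve*. Along it, $\partial_sg=\sigma$.

Fix $p\in M_*$. Choose coordinates $u\in\mathbb R^{k-1}$ on $M$ that are centered at $p$ and Fisher-orthonormal there. Then $(s,u)$ parametrizes a neighborhood of $p$, and the information at $p$ is the identity. Let $w$ be the residual from projecting $\ell_{su}$ on the score $(\ell_s,\ell_u)$. At $p$, define

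$$
A=E[\ell_{su}\ell_u'],\qquad \Omega=E[ww'],\qquad H=-\partial_u\partial_u'\log\sigma .
$$

Differentiating $E\ell_{su}=0$ along $M$ gives $A=-E\ell_{suu}$, so $A$ is symmetric. It measures the curvature of $M$. The matrix $\Omega\ge0$ measures curvature of the model, and it vanishes in full exponential families. The matrix $H\ge0$ measures how fast the problem becomes easier away from $p$. When $k=1$, all terms involving these matrices are zero.

The normal curve through $p$ contributes the scalars

$$
\gamma_0=E(2\ell_{ss}+\psi^2)^2-3,\quad \gamma_3=E\psi^3,\quad \gamma_4=E\psi^4-3,\quad \lambda_j=\sigma^{-1}\partial_s^j\sigma .
$$

They enter through the combination

$$
\begin{aligned}
\bar c={}&\frac{\gamma_4+\tau^2\gamma_0}{24}-\frac{(2+\tau^2)\gamma_3^2}{72}+\frac{\tau^2\lambda_1\gamma_3}{12}+\frac{\tau^2\lambda_2}{6}\\
&-\frac{\tau^2(2-\tau^2)\lambda_1^2}{8}+\frac{\tau^2(\gamma_3+3\tau^2\lambda_1)^2}{72(2-\tau^2)} .
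\end{aligned}\tag{1}
$$

### 3.2 Corrected Plug-in Rules

Let $\hat\theta$ maximize the likelihood over a compact neighborhood of $K$, and let $\hat I=-n^{-1}\sum_i\ddot\ell(Z_i,\hat\theta)$. Take a smooth function $q$ and a smooth vector field $v$ with $\dot g'v=0$ on $M$. Define

$$
\hat g_v=g(\hat\theta)+\dot g(\hat\theta)'I_{\hat\theta}^{-1}(I_{\hat\theta}-\hat I)\,v(\hat\theta),\qquad
T=\sqrt n\,\hat g_v-q(\hat\theta),\qquad
\delta_{v,q}=\Psi(T/\beta).\tag{2}
$$

Here $\Psi$ is a fixed distribution function. Its density is an even Schwartz function with Fourier transform supported in $[-1,1]$. The bandwidth $\beta=\beta_n$ tends to zero, so $\delta_{v,q}$ is a slightly randomized version of $1(T>0)$.

Let $\ddot\ell^\perp$ be the residual from projecting $\ddot\ell$ on the constants and the score. The influence function of $\hat g_v$ is
$$\zeta_v=\dot g'I_\theta^{-1}(\dot\ell+\ddot\ell^\perp v).$$
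Denote its variance by $\sigma_v^2$. On $M$, with $v$ written in the coordinates $u$,
$$\sigma_v^2=\sigma^2\{1+v'\Omega(u)v\},$$
where $\Omega(u)$ is defined as $\Omega$ but at the point $(0,u)$.

Let $\epsilon\mu_{1v}$ and $\epsilon\mu_{3v}$ be the leading terms of the mean and third cumulant in the stochastic expansion of $\sqrt n(\hat g_v-g)$. Let $b_v$ be a smooth function that near $M_*$ equals

$$
b_v=\mu_{1v}-\frac{(1-\tau^2)\mu_{3v}}{6\sigma_v^2}-\frac{\tau^2\sigma_v\,\partial_s\sigma_v}{\sigma}.\tag{3}
$$

The cutoff $q=\epsilon b_v$ balances the worst regrets on the two sides of $M$. In general it differs from both the mean and the median bias correction.

Call $\beta$ *valid at $p$* if, for some $c,C>0$, all large $n$, and all $\theta$ in a fixed neighborhood of $p$,

$$
cn^{-9/10}\le\beta\le C\epsilon,\qquad |E_\theta e^{iy\zeta_v}|\le e^{-c\min(y^2,1)}\quad\text{for }|y|\le\epsilon/\beta .
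$$

The choice $\beta=\epsilon/y_0$ is always valid for small $y_0$. It is valid for every $y_0$ if $v(p)=0$ and $\psi$ is nonlattice at $p$, by continuity of the characteristic function. Below, $O(\beta^2)$ denotes a term bounded by $C\beta^2$ for large $n$, with the same $C$ for all valid bandwidths.

Our most general rules have the form

$$
\delta_{v+\epsilon^2\tilde v,\;q},\qquad q=q_0+\epsilon q_1+\epsilon^2q_2+\epsilon^3q_3,\tag{4}
$$

where $v,\tilde v,q_j$ do not depend on $n$, and $q_0$ is constant along normal curves near $M_*$. Validity continues to refer to $\zeta_v$.

**Proposition 1** *Let $\delta$ have the form (4), with $\beta$ valid at $p\in M_*$. There are smooth functions $\rho_\pm(u,\epsilon)$, not depending on $\beta$, such that for small $s_0$ and uniformly in small $u$,*

$$
\sup_{0<\pm s\le s_0}\sqrt n\,R_n(\delta,(s,u))=\rho_\pm(u,\epsilon)+O(\beta^2).
$$

*For $\delta=\delta_{v,\epsilon b_v}$, there are smooth functions $c_v,\tilde c_v$ of $u$ such that*

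$$
\log\rho_\pm=\log(\kappa\sigma_v)+\epsilon^2c_v\pm\epsilon^3\tilde c_v+O(\epsilon^4).\tag{5}
$$

*If also $v=(G-I)u+O(|u|^2)$ on $M$ for some matrix $G$, then*

$$
c_v(p)=\bar c+\tfrac14\operatorname{tr}A^2+\tfrac12\operatorname{tr}(G'\Omega G).\tag{6}
$$

**Proof:** see Appendix.

A smaller $G$ lowers regret at $p$, but it raises $\sigma_v$ at nearby points. The matrix $H$ determines how much of this increase is harmless.

### 3.3 Least Favorable Priors

Let $p\in M_*$ be interior to $K$. Take a matrix $\Sigma\ge0$ and a decomposition $A=A_+-A_-$ with $A_\pm\ge0$. Put

$$
D=(I+\Sigma)^{-1},\qquad G=I-D,\qquad \Gamma=H-D\Omega D .\tag{7}
$$

Let $h_\pm$ have the law $N(0,\Sigma+2\tau\epsilon A_\pm)$ conditioned on $|h_\pm|\le\log n$. Consider the prior that draws $(s,u)=(\epsilon t_\pm,\epsilon h_\pm)$ with probability $\pi_\pm$. The small difference between its two covariance matrices bends the Bayes rule along $M$.

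**Proposition 2** *Let $v=-Du+O(|u|^2)$ on $M$. One can choose $t_\pm=\pm\tau+O(\epsilon)$ and $\pi_\pm=\frac12+O(\epsilon)$ so that the minimal Bayes regret $\mathcal B_n$ satisfies*

$$
\sqrt n\,\mathcal B_n=\sum_\pm\pi_\pm E\rho_\pm(\epsilon h_\pm,\epsilon)+O(\beta^2).
$$

*Here $\rho_\pm$ may come from any rule (4) that has this $v$, a valid $\beta$, $q_0=O(|u|^2)$, and $q_1(p)=b_v(p)$.*

**Proof:** see Appendix.

## 4 A Gaussian Shift Problem, and Higher-Order Minmax Rules

Define

$$
V(\Omega,H)=\sup_{\Sigma\ge0}\operatorname{tr}\{\Omega\Sigma(I+\Sigma)^{-1}-H\Sigma\}.\tag{8}
$$

For scalars, $V=(\sqrt\Omega-\sqrt H)_+^2$. In general $V=0$ if $\Omega\le H$, and $V=\operatorname{tr}\Omega$ if $H=0$.

**Proposition 3** *Suppose $H>0$. The supremum in (8) is attained. At any maximizer, the matrices (7) satisfy $\Gamma\ge0$ and $\Gamma\Sigma=0$. Moreover, for $X\sim N(h,I)$,*

$$
V(\Omega,H)=\operatorname{tr}(G\Omega G)=\inf_{\hat h}\sup_h\big\{E_h(\hat h(X)-h)'\Omega(\hat h(X)-h)-h'Hh\big\}.
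$$

**Proof:** see Appendix.

We can now state the main result. Let $\|\cdot\|_1$ denote the sum of the absolute eigenvalues of a symmetric matrix, and put

$$
c_*=\sup_{p\in M_*}\Big\{\bar c+\tfrac14\operatorname{tr}A^2+\tfrac12V(\Omega,H)\Big\}.
$$

**Theorem 1** *Let Assumptions 1 and 2 hold.*

*(a) We have $\sqrt n\,R_n^*=\kappa\sigma_*+O(n^{-1})$.*

*(b) Suppose that $|E_pe^{iy\psi}|<1$ for all $y\ne0$ and all $p\in M_*$. Then*
$$\sqrt n\,R_n^*=\kappa\sigma_*\Big\{1+\frac{c_*}n+o(n^{-1})\Big\}.$$

*(c) Suppose that $M_*=\{p\}$ and $H>0$. Suppose also that $|E_\theta\exp\{iy(\psi+\nu'\ddot\ell^\perp x)\}|$ is bounded away from one, uniformly over $|y|\ge1$, $\theta$ near $p$, and $x\in\mathbb R^k$ near zero. Then, with $\Gamma$ as in Proposition 3,*
$$\sqrt n\,R_n^*=\kappa\sigma_*\Big\{1+\frac{c_*}n-\frac{\tau\,\|\Gamma^{1/2}A\Gamma^{1/2}\|_1}{2\,n^{3/2}}+o(n^{-3/2})\Big\}.$$

*In each case, the maximum regret over $K$ of a sequence of rules of the form (2) has the same expansion.*

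**Proof:** see Appendix.

The priors behind the lower bounds lie within $O(n^{-1/2}\log n)$ of a point of $M_*$. So the lower bounds are local, while the upper bounds hold on all of $K$. The theorem also applies near any $\theta_0\in M$ with $\dot g(\theta_0)\neq0$, if regret is measured in units of $\sigma(\theta)$. Replace $g$ by $g/\sigma$ near $\theta_0$, and let $K$ be a small ball. Then $M_*=M\cap K$ and $H=0$.

Part (b) allows discrete data, but it fails without some nonlattice condition. Take Bernoulli data with $g=\theta-\frac12$ and $K=[\frac14,\frac34]$. Majority rule with fair tie-breaking is minmax by symmetry, and it has the same risk at $n=2j-1$ and $n=2j$ (compare Stoye 2009). No expansion of the form (b) is compatible with this.

Write $b_0$ for (3) with $v=0$.

**Corollary 1** *Under the conditions of Theorem 1(b), the plug-in rule $\hat\delta=1(g(\hat\theta)>0)$ satisfies*
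$$\liminf_{n\to\infty}\ n\Big\{\sup_{\theta\in K}R_n(\hat\delta,\theta)-R_n^*\Big\}\ \ge\ \frac\kappa\tau\max_{M_*}|b_0| .$$

**Proof:** see Appendix.

Unless $b_0$ vanishes on $M_*$, the plug-in rule therefore wastes at least a multiple of $\sqrt n$ observations. Correcting only the cutoff gives the rule $\delta_{0,\epsilon b_0}$. By (6), its $n^{-1}$ coefficient has $\operatorname{tr}\Omega$ in place of $V$. In the setting of part (c), this is strictly worse whenever $\Omega\ne0$.

**Example 1** Let $Z\sim N(\theta,I)$ in $\mathbb R^2$, and let $g=(\theta_1+a\theta_2^2/2)e^{-\alpha\theta_2^2/2}$ with $\alpha>a^2$. Let $K$ contain a neighborhood of the origin. Then $M_*=\{0\}$, $\bar c=\Omega=0$, $A=a$, and $\Gamma=H=\alpha-a^2$. Hence

$$
\sqrt n\,R_n^*=\kappa\Big\{1+\frac{a^2}{4n}-\frac{\tau|a|(\alpha-a^2)}{2n^{3/2}}+o(n^{-3/2})\Big\}.
$$

Here $b_0=a/2$ at the origin.

**Example 2** Let $Z\sim N((\theta_1,\theta_2,\omega\theta_1\theta_2)',I)$, and let $g=\theta_1\sqrt{1+\alpha^2\theta_2^2}$ with $0\le\alpha<\omega$. For the same $K$, we have $\bar c=A=0$, $\Omega=\omega^2$, and $H=\omega^2-\alpha^2$. Thus
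$$c_*=\tfrac12\big(\omega-\sqrt{\omega^2-\alpha^2}\big)^2,$$
whereas correcting only the cutoff gives $\omega^2/2$.

## 5 Conclusion

Under our smoothness and boundary conditions, the Hirano–Porter constant at the hardest indifference point approximates minmax regret with relative error $O(n^{-1})$. The plug-in rule does not generally reach this accuracy. Under the further conditions of Theorem 1, the next terms reflect a tradeoff between curvature and the rate at which the problem eases as the nuisance parameter moves. We have not treated semiparametric models, or maximizers created by the boundary of $K$.

## 6 Appendix: Proofs

### Preliminaries

Rescale $g$ so that $\sigma_*=1$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We write $\tilde O(a_n)$ for a term bounded by $a_n(\log n)^C$ outside an event of negligible probability. Statements are uniform in $\theta$ near $K$.

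For a polynomial $\Upsilon$ in the derivatives of $\ell$, we have $\partial(\Upsilon f)=(\partial\Upsilon+\Upsilon\,\partial\ell)f$. Assumption 1 and Fubini's theorem then show that $E_\theta\Upsilon$ is smooth and can be differentiated under the integral. The same argument gives continuity of the characteristic functions used above.

Let $\xi_i$ stack $\zeta_v(Z_i)$, as its first coordinate, and the centered derivatives of $\ell(Z_i,\cdot)$ at $\theta$ up to a high order. Put $\Xi=\epsilon\sum_i\xi_i$. Truncation at $n^{1/4}$ and Bernstein's inequality show that $P(|\Xi|>\eta\log n)$ is negligible for each $\eta>0$.

Apply the same bound on a finite grid and to the envelopes in Assumption 1. It shows that the average log likelihood and its Hessian are uniformly close to their means. Identification and local concavity give $\hat\theta-\theta=\tilde O(\epsilon)$. Iterating the likelihood equations now expresses $\hat\theta-\theta$ and $\hat g_v-g(\theta)$ as polynomials in $\epsilon\Xi$, to any order. Hence, for every $N$,

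$$
T-g(\theta)/\epsilon+q(\theta)=\Xi^1+\epsilon P(\Xi,\epsilon)+\tilde O(\epsilon^N),\tag{9}
$$

where $P$ is a polynomial with coefficients smooth in $\theta$. Since $\Psi(\cdot/\beta)$ has Lipschitz constant $O(n)$, the remainder can be ignored when $N$ is large.

If $\theta_n\to\theta$ in $K$, then (9) gives, for rules (4),

$$
\limsup_n\sqrt n\,R_n(\delta,\theta_n)\le1(\theta\in M)\,\sigma_v\,\kappa(|q_0|/\sigma_v).\tag{10}
$$

To see this, pass to a subsequence along which $\sqrt n\,g(\theta_n)$ converges. Use the central limit theorem if the limit is finite, and Chebyshev's inequality otherwise. We always take $q_0=0$ where $\sigma=0$, and at such points the bound is zero.

**Lemma 1** *Let $T^\circ=\Xi^1+\epsilon P(\Xi,\epsilon)$. Suppose $\varsigma^2=\operatorname{Var}\xi^1$ is bounded away from zero and $\beta$ is valid for $\xi^1$. The following hold uniformly over polynomials $P,R$ of bounded degree and with bounded coefficients.*

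*(i) Let $F$ be the formal Edgeworth expansion of the distribution function of $T^\circ$ through order $\epsilon^N$. Uniformly in $x$,*
$$E\Psi\big((x-T^\circ)/\beta\big)=\int F(x-\beta y)\,d\Psi(y)+O(\epsilon^N).$$

*(ii) Let $\chi$ be a Schwartz function with Fourier transform supported in $[-1,1]$. Let $\Xi_\infty$ be centered Gaussian with the covariance of $\xi$. Then*
$$E\big[R(\Xi)\,\beta^{-1}\chi(T^\circ/\beta)\big]=\varsigma^{-1}\phi(0)\,E[R(\Xi_\infty)\mid\Xi_\infty^1=0]\int\chi+o(1).$$

**Proof:** Let $\varphi_R(y)=E[R(\Xi)e^{iyT^\circ}]$.

For $|y|\le n^{1/10}$, expand $e^{iy\epsilon P}$ by Taylor's formula. Each term is a combination of derivatives of $\exp\{n\log Ee^{i\epsilon z'\xi}\}$ at $z=(y,0,\dots,0)$. Expand these in $\epsilon$ as well. Since $\epsilon|y|^3\le n^{-1/5}$, the remainders can be made smaller than any given power of $n^{-1}$. Thus $\varphi_R$ equals its formal expansion through $\epsilon^N$, with error $O(\epsilon^{N+1}e^{-\varsigma^2y^2/4})$ plus a negligible term. The covariance of $\xi$ may be singular in this argument.

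For $n^{1/10}\le|y|\le1/\beta$, put $m=\lceil n^{1/20}\max(1,n/y^2)\rceil$. Let $\Xi''$ be $\Xi$ with its first $m$ summands removed. Every $L^j$ norm of $\Delta=y\epsilon\{P(\Xi,\epsilon)-P(\Xi'',\epsilon)\}$ is
$$O(|y|\epsilon^2\sqrt m)=O(n^{-3/40}).$$
So $e^{i\Delta}$ may be replaced by a Taylor polynomial, with error smaller than any given power of $n^{-1}$.

Condition on $\Xi''$ and multiply out the resulting polynomial in $\xi_1,\dots,\xi_m$. There are at most $n^C$ monomials, and each involves at most $C$ indices. The remaining indices supply the factor
$$|Ee^{i\epsilon y\xi^1}|^{m-C}=O(e^{-cn^{1/20}}).$$
Hence $\varphi_R$ is negligible in this range.

Both claims follow by Fourier inversion, which involves only $|y|\le1/\beta$. In (i) the integrand is divided by $y$. The two transforms are Lipschitz and agree at zero, so $|y|\le\epsilon^N$ contributes $O(\epsilon^N)$. The rest contributes $O(\epsilon^{N+1}\log n)$. □

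We take $N=6$ in Lemma 1. Let $U\sim\Psi$ be independent of the data. By (i), the distribution function of $T+\beta U$ is within $O(\epsilon^6)$ of a uniformly Lipschitz function. Since $P(|U|\le1)>0$, for large $n$

$$
P_\theta(|T|\le j\beta)\le Cj\beta\qquad(j\ge1),\tag{11}
$$

with $C$ independent of the valid bandwidth.

### Proof of Proposition 1

*Step 1: the expansion.* Let $\theta=(\epsilon t,u)$ and $x=q(\theta)-g(\theta)/\epsilon$. By (9), Lemma 1(i), and the symmetry of $\Psi$,
$$1-E_\theta\delta=F(x;\theta,\epsilon)+O\big(\beta^2/(1+|x|)\big)+O(\epsilon^6).$$
So the scaled regret at $(\pm\epsilon t,u)$, $t>0$, is $r_\pm(u,t,\epsilon)+O(\beta^2)$, where $r_\pm$ is computed from $F$.

The functions $r_\pm$ are smooth, including at $\epsilon=0$, and are uniformly small for large $t$. At $\epsilon=0$,
$$r_\pm=\sigma t\,\Phi\big((\pm q_0-\sigma t)/\sigma_v\big).$$
Its logarithm has a strictly negative second derivative in $t$. By the implicit function theorem, the maximizer and the maximum $\rho_\pm$ are smooth in $(u,\epsilon)$. In particular $\rho_\pm(u,0)=\sigma_v\kappa(\pm q_0/\sigma_v)$.

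The linear part of $q_0(\hat\theta)-q_0(\theta)$ is uncorrelated with $\Xi^1$, because $\dot q_0'I_\theta^{-1}\dot g=\sigma\partial_sq_0=0$. It therefore does not affect $F$ at order $\epsilon$. For bounded $t$,

$$
F=\Phi\Big(y-\frac{\epsilon\mu_{3v}(y^2-1)}{6\sigma_v^3}\Big)+O(\epsilon^2),\qquad
y=\frac{q_0+\epsilon(q_1-\mu_{1v})-g(\theta)/\epsilon}{\sigma_v(\theta)} .\tag{12}
$$

At any $u$ with $q_0(u)=0$, evaluate (12) at $g/\epsilon=\pm\tau\sigma_v(0,u)$. The envelope theorem and (3) give

$$
\log\rho_\pm=\log(\kappa\sigma_v)\pm\epsilon\,\frac{q_1-b_v}{\tau\sigma_v}+O(\epsilon^2).\tag{13}
$$

For $\delta_{v,\epsilon b_v}$, the expansion of $\epsilon T$ is a polynomial in $\epsilon\Xi$ and $\epsilon^2$. The $j$th cumulants of $\Xi$ are multiples of $\epsilon^{j-2}$, so changing the sign of $\epsilon$ formally changes the sign of $\Xi$. Hence $F(-x;\theta,-\epsilon)=1-F(x;\theta,\epsilon)$, and so

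$$
r_-(u,t,\epsilon)=r_+(u,t,-\epsilon).\tag{14}
$$

Together with (13), this proves (5).

*Step 2: the statistic near $p$.* Evaluate all derivatives, and $\Xi$, at $p$. Let $S,X,Y,W$ be $\epsilon$ times the sample sums of $\ell_s,\ell_u,\ell_{su},w$. Then $Y$ equals $W+AX$ plus a multiple of $S$. The following expansions hold under any $\theta$ within $O(\epsilon\log n)$ of $p$.

The likelihood equation for $s$ gives
$$\hat s/\epsilon=S+\epsilon(Y'X-\tfrac12X'AX)+\tilde O(\epsilon|S|+\epsilon^2).$$
Also $g(\hat\theta)=\hat s\,(1+\tilde O(\epsilon))$. To the same accuracy, the information correction in (2) adds $\epsilon W'(G-I)X$ to $T$. Therefore

$$
T=S-\epsilon a+\epsilon\tilde Q,\qquad \tilde Q=Q+\tilde O(|S|+\epsilon),\qquad Q=\tfrac12(X'AX-\operatorname{tr}A)+W'GX,\tag{15}
$$

where $a=b_v(p)-\frac12\operatorname{tr}A$. More precisely, up to the remainder in (9), $\tilde Q-Q$ is $S$ times a linear form in $\Xi$ plus $\epsilon$ times a polynomial. The same expansion holds for any rule (4) with this $v$, $q_0=O(|u|^2)$, and $q_1(p)=b_v(p)$.

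Under $p$, the Gaussian limits of $S,X,W$ are independent. Given $S=0$, the limit of $\tilde Q$ therefore has mean zero and variance
$$\mathcal V=\tfrac12\operatorname{tr}A^2+\operatorname{tr}(G'\Omega G).$$

Let $L(t,h)$ be the likelihood ratio of $(\epsilon t,\epsilon h)$ to $p$. For bounded $t$ and $|h|\le\log n$, Taylor's formula gives

$$
\begin{aligned}
\log L(t,h)={}&tS+h'X-\tfrac12(t^2+|h|^2)\\
&+\epsilon\{t(h'Y-\tfrac12h'Ah)+\tfrac16t^3E\ell_{sss}+\mathcal E(t^2,h)\}+\tilde O(\epsilon^2),
\end{aligned}\tag{16}
$$

where $\mathcal E$ is a polynomial in $t^2$, $h$, and $\Xi$.

*Step 3: the cost of $Q$.* Put $T_\lambda=S-\epsilon a+\lambda\epsilon\tilde Q$, and define

$$
\begin{aligned}
\Delta(t)&=E_{(\epsilon t,0)}[\Psi(T_1/\beta)-\Psi(T_0/\beta)]\\
&=\epsilon\int_0^1E_p\big[L(t,0)\,\tilde Q\,\beta^{-1}\Psi'(T_\lambda/\beta)\big]\,d\lambda .
\end{aligned}
$$

The region $|T_\lambda|>\epsilon^{4/5}$ contributes negligibly. So does the exceptional event in (16), which is negligible under both measures. On the rest,
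$$L(t,0)=e^{-t^2/2}\big\{1+tS+\epsilon\big(\tfrac16t^3E\ell_{sss}+\mathcal E(t^2,0)\big)\big\}+O(\epsilon^{3/2}).$$
Substitute $S=T_\lambda+\epsilon a-\lambda\epsilon\tilde Q$. Apply Lemma 1(ii) with $\chi(x)=\Psi'(x)$ and with $\chi(x)=x\Psi'(x)$, using $|\tilde Q|\le1+\tilde Q^2$ for the error term. This gives
$$\Delta(t)=o(\epsilon),\qquad \Delta(t)-\Delta(-t)=-\epsilon^2\,t\phi(t)\mathcal V+o(\epsilon^2).$$

The error probabilities of both rules have expansions with the symmetry (14). Their smoothing terms agree up to $O(\epsilon\beta^2)$. Hence the two expansions agree at order $\epsilon$, and at order $\epsilon^2$ the error probability for $T$ is larger by $\frac12t\phi(t)\mathcal V$. Since $\tau\phi(\tau)=\Phi(-\tau)$, this adds $\frac12\epsilon^2\mathcal V$ to $\log\rho_+$.

*Step 4: the rule based on $T_0$.* It remains to show that this rule has coefficient $\bar c$. Let $e_j=f^{-1}\partial_s^jf$ at $p$. Differentiating $\int(\partial_sf)^2/f=1$ twice gives
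$$Ee_1e_2=\gamma_3/2,\qquad Ee_1e_3=-Ee_2^2+\tfrac52Ee_1^2e_2-Ee_1^4 .$$
Under $(s,0)$, up to the next power of $s$, the variable $e_1$ has

- mean $s+\gamma_3s^2/4+s^3Ee_1e_3/6$;
- variance $1+\gamma_3s+(\frac12Ee_1^2e_2-1)s^2$;
- skewness $\gamma_3+(\gamma_4-\frac32\gamma_3^2)s$.

Since $\gamma_0=E(2e_2-e_1^2)^2-3$, its mean divided by its standard deviation is
$$s-\gamma_3s^2/4+(\gamma_3^2/4-\gamma_4/8-\gamma_0/24)s^3+O(s^4).$$

For a standardized sum of variables with skewness $k_3$ and excess kurtosis $k_4$, the Edgeworth expansion through $\epsilon^2$ is

$$
\Phi\Big(y-\tfrac{\epsilon k_3}6(y^2-1)-\tfrac{\epsilon^2k_4}{24}(y^3-3y)+\tfrac{\epsilon^2k_3^2}{36}(4y^3-7y)\Big).
$$

Substituting, the error probability at $s=\epsilon t$ has the expansion $\Phi(-t+\epsilon z_1+\epsilon^2z_2)$, where

$$
z_1=a+\frac{\gamma_3(2+t^2)}{12},\qquad
z_2=\Big(\frac{\gamma_4}{24}-\frac{\gamma_3^2}{18}-\frac{a\gamma_3}6\Big)t+\Big(\frac{\gamma_0}{24}-\frac{\gamma_3^2}{36}\Big)t^3 .
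$$

The scaled loss is $t(1+\epsilon\lambda_1t/2+\epsilon^2\lambda_2t^2/6)+O(\epsilon^3)$. Write the log regret as $l_0+\epsilon l_1+\epsilon^2l_2+O(\epsilon^3)$. Then $l_1=\lambda_1t/2+z_1\phi(t)/\Phi(-t)$.

By (5) and Step 3, $l_1(\tau)=0$. This means $a=-\tau^2\lambda_1/2-(2+\tau^2)\gamma_3/12$. At $t=\tau$ we then have

$$
l_0''=-\frac{2-\tau^2}{\tau^2},\qquad l_1'=\frac{\gamma_3+3\tau^2\lambda_1}6,\qquad
l_2=\frac{\tau^2\lambda_2}6-\frac{\tau^2(2-\tau^2)\lambda_1^2}8+\frac{z_2}\tau .
$$

The $\epsilon^2$ coefficient of the maximum over $t$ is $l_2-(l_1')^2/(2l_0'')$, which equals (1). This proves (6). □

### Proof of Proposition 2

Let $t_+$ and $-t_-$ maximize $r_+(0,\cdot,\epsilon)$ and $r_-(0,\cdot,\epsilon)$ for the rule $\delta_{v,\epsilon b_v}$. Put
$$f_\pm=\pi_\pm E_{h_\pm}\big[\epsilon^{-1}|g(\epsilon t_\pm,\epsilon h_\pm)|\,L(t_\pm,h_\pm)\big].$$
The scaled Bayes regret of any rule $\delta$ is $E_p[f_+(1-\delta)+f_-\delta]$. It is minimized by $1(f_+>f_-)$.

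We expand $\log(f_+/f_-)$ under the marginal law of the data. Since $\partial_u\sigma=0$ at $p$, the loss factor inside $f_\pm$ is constant in $h_\pm$ up to a factor $1+\tilde O(\epsilon^2)$.

Let $G_\pm=I-(I+\Sigma+2\tau\epsilon A_\pm)^{-1}$. Then
$$G_+-G_-=2\tau\epsilon\,DAD+O(\epsilon^2).$$
The measure $e^{h'X-|h|^2/2}\,dN(0,\Sigma+2\tau\epsilon A_\pm)$ equals a constant times $e^{X'G_\pm X/2}\,dN(G_\pm X,G_\pm)$. For each $\eta>0$ we have $|X|\le(1+\eta)\log n$ outside a negligible event. The operator norm of $G_\pm$ is bounded away from one. So the truncation $|h|\le\log n$ has a negligible effect.

Integrate (16). The terms $\mathcal E$ cancel between the two sides up to $\tilde O(\epsilon^2)$. What remains is

$$
\begin{aligned}
\log\frac{f_+}{f_-}={}&\log\frac{\pi_+}{\pi_-}+a_n+2\tau S\\
&+2\tau\epsilon\big\{\tfrac12X'DADX+X'GY-\tfrac12X'GAGX\big\}+\tilde O(\epsilon|S|+\epsilon^2),
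\end{aligned}
$$

where $a_n=O(\epsilon)$ is nonrandom. Substitute $D=I-G$ and the decomposition of $Y$. The expression in braces becomes $\frac12X'AX+W'GX+\tilde O(|S|)$. In view of (15), we can choose $\pi_\pm=\frac12+O(\epsilon)$ so that, for every rule in the proposition,
$$\log(f_+/f_-)=2\tau T+\tilde O(\epsilon|T|+\epsilon^2).$$

The remainder is $o(\max(|T|,\beta))$. Thus, outside a negligible event, $f_+-f_-$ has the sign of $T$ whenever $|T|\ge\beta$, and
$$|f_+-f_-|\le C(f_++f_-)\max(|T|,\beta).$$
The sum $f_++f_-$ is at most a constant times the marginal density of the data relative to $p$. By (11), the scaled Bayes regret of $\delta$ exceeds the minimum by at most
$$C\beta^2\Big\{1+\sum_{j\ge1}(j+1)^2\Psi(-j)\Big\}=O(\beta^2).$$

Finally, $\sigma_v/\sigma-1$ and $q_0$ are $O(|u|^2)$. By (12), the maximizer of $r_\pm(u,\cdot,\epsilon)$ for $\delta$ is $|t_\pm|+O(|u|^2+\epsilon^2)$. So the scaled regret at $(\epsilon t_\pm,\epsilon h)$ is
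$$\rho_\pm(\epsilon h,\epsilon)+O(\beta^2)+O\big(\epsilon^4(1+|h|^4)\big).$$
Averaging over the prior completes the proof. □

### Proof of Proposition 3

Since $D\Sigma D=G-G^2$, every $\Sigma\ge0$ satisfies

$$
\operatorname{tr}(\Omega G-H\Sigma)=\operatorname{tr}(G\Omega G)-\operatorname{tr}(\Gamma\Sigma).\tag{17}
$$

The objective in (8) is at most $\operatorname{tr}\Omega-\operatorname{tr}H\Sigma$, so it has a maximizer. Its gradient is $-\Gamma$. Perturbing a maximizer by $\lambda xx'$, $\lambda>0$, gives $\Gamma\ge0$. Rescaling it gives $\operatorname{tr}\Gamma\Sigma=0$, and hence $\Gamma\Sigma=0$. By (17), $V=\operatorname{tr}(G\Omega G)$.

The estimator $GX$ has penalized risk $\operatorname{tr}(G\Omega G)-h'\Gamma h\le V$. It is Bayes for the prior $N(0,\Sigma)$, with Bayes risk $V$. Hence it is minmax. □

### Proof of Theorem 1

*Lower bounds.* Fix an interior point $p\in M_*$, a matrix $\Sigma\ge0$, a decomposition $A=A_+-A_-$, and a field $v=-Du+O(|u|^2)$. Then $\log\sigma_v=-\frac12u'\Gamma u+O(|u|^3)$ on $M$.

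Apply Proposition 2 to $\delta_{v,\epsilon b_v}$, and expand (5) in $u=\epsilon h_\pm$. Odd powers of $h_\pm$ average to zero. The terms $\pm\epsilon^3\tilde c_v$ cancel up to $O(\epsilon^4)$. Using (6) and (17), we obtain

$$
\begin{aligned}
\frac{\sqrt n\,\mathcal B_n}\kappa=1&+\epsilon^2\Big\{\bar c+\tfrac14\operatorname{tr}A^2+\tfrac12\operatorname{tr}(\Omega G-H\Sigma)\Big\}\\
&-\frac\tau2\,\epsilon^3\operatorname{tr}\Gamma(A_++A_-)+O(\beta^2).
\end{aligned}\tag{18}
$$

For large $n$ the prior is supported in $K$, so $R_n^*\ge\mathcal B_n$.

For (a), take $\beta=\epsilon/y_0$ with $y_0$ small. For (b), let $y_0\to\infty$ after $n\to\infty$, and take the supremum over $\Sigma$ and $p$. The interior points suffice. They are dense in $M_*$, and $V$ is lower semicontinuous in $p$ because it is a supremum of continuous functions.

For (c), the Cramér condition makes $\beta=n^{-9/10}$ valid, and then $\beta^2=o(\epsilon^3)$. Let $\Sigma$ maximize (8), and put $\Gamma_\eta=\Gamma+\eta I$. Choose $A_\pm$ so that $\Gamma_\eta^{1/2}A_\pm\Gamma_\eta^{1/2}$ are the positive and negative parts of $\Gamma_\eta^{1/2}A\Gamma_\eta^{1/2}$. Then
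$$\operatorname{tr}\Gamma(A_++A_-)\le\|\Gamma_\eta^{1/2}A\Gamma_\eta^{1/2}\|_1 .$$
Let $\eta\to0$.

*Upper bound in (a).* Use $\delta_{0,\epsilon b_0}$ with $\beta=\epsilon/y_0$ and $y_0$ small. By (5) and compactness, its scaled regret is at most $\kappa+O(\epsilon^2)$ on a neighborhood of $M_*$. By (10), it eventually stays below $\kappa$ by a fixed amount on the rest of $K$.

*Upper bound in (b).* Let $J=-\log\sigma$ on $M$. It is nonnegative on $M\cap K$ and near $M_*$. Fix $\eta\in(0,1)$ and $p\in M_*$. Put $H_\eta=H+\eta I$, and let $D,G$ be given by Proposition 3 for $(\Omega,H_\eta)$. Near $p$ define
$$v_p=-(1-\eta)DH_\eta^{-1}\nabla J .$$
This field vanishes on $M_*$.

Near $p$ we have $\nabla^2J\le H_\eta$. The argument of Glaeser's (1963) inequality gives
$$0\le J(u-H_\eta^{-1}\nabla J)\le J-\tfrac12\nabla J'H_\eta^{-1}\nabla J .$$
By Proposition 3 and continuity, $D\Omega(u)D\le(1-\eta)^{-1}H_\eta$ near $p$. Hence

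$$
v_p'\Omega(u)v_p\le2(1-\eta)J.\tag{19}
$$

At $p$,
$$I+\partial v_p/\partial u'=(1-\eta)(G+\eta DH_\eta^{-1})+\eta I.$$
Consider the seminorm $\|B\|_\Omega^2=\operatorname{tr}(B'\Omega B)$. We have

$$
\|G\|_\Omega^2=V(\Omega,H_\eta)\le V(\Omega,H),\qquad \|\eta DH_\eta^{-1}\|_\Omega^2\le\eta^2\operatorname{tr}H_\eta^{-1}\le k\eta .
$$

By (6) and continuity, $c_{v_p}\le c_*+C\sqrt\eta$ near $p$. The constant $C$ does not depend on $p$ or $\eta$.

Cover $M_*$ by finitely many of these neighborhoods. Put $v=\sum_j\chi_jv_{p_j}$, where the $\chi_j\ge0$ are smooth cutoffs subordinate to the cover, with sum at most one and equal to one near $M_*$. Extend $v$ smoothly off $M$. By convexity, (19) holds for $v$. So $\log\sigma_v\le-\eta J$ on $M\cap K$ and near $M_*$.

On $M_*$ all the $v_{p_j}$ vanish, so $\partial v=\sum_j\chi_j\,\partial v_{p_j}$ there. Convexity of (6) in $G$ gives $c_v\le c_*+C\sqrt\eta$ on $M_*$.

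Use $\delta_{v,\epsilon b_v}$ with $\beta=\epsilon/y_0$. On a small neighborhood of $M_*$, Proposition 1 bounds its scaled regret by
$$\kappa\{1+\epsilon^2(c_*+2C\sqrt\eta)\}+C'\epsilon^2/y_0^2+o(\epsilon^2),$$
where $C'$ does not depend on $y_0$. On the rest of $K$, (10) keeps it below $\kappa$ by a fixed amount. Let $y_0\to\infty$ and then $\eta\to0$.

*Upper bound in (c).* Let $\Sigma$ maximize (8), take $\beta=n^{-9/10}$, and fix $\eta\in(0,1/3)$. Rotate the coordinates so that $u=(u_0,u_1)$ and $\ker\Gamma=\{u_1=0\}$. Either block may be empty.

*Step 1: the field $v$.* On $M$, write $\sigma^{-2}-1=u'H(u)u$, with $H(u)$ smooth and symmetric and $H(0)=H$. Put $\Lambda(u)=D\Omega(u)D$. Then $\Lambda(0)=H-\Gamma$ has the same $00$ and $01$ blocks as $H$. Define $\tilde u=(\tilde u_0,u_1)$ by

$$
\Lambda_{00}^{1/2}\big(\tilde u_0+\Lambda_{00}^{-1}\Lambda_{01}u_1\big)=H_{00}^{1/2}\big(u_0+H_{00}^{-1}H_{01}u_1\big),
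$$

with all matrices evaluated at $u$. Then $\tilde u=u+O(|u|^2)$. Completing squares gives
$$u'H(u)u-\tilde u'\Lambda(u)\tilde u=u_1'\{\Gamma_{11}+O(|u|)\}u_1 .$$

Let $\chi$ be a smooth cutoff with $\chi(0)=1$ and $0\le\chi<1$ elsewhere. Put $v=-\chi D\tilde u$, extended smoothly off $M$. Then

$$
\sigma_v^{-2}-1=\frac{u_1'\{\Gamma_{11}+O(|u|)\}u_1+(1-\chi^2)\,\tilde u'\Lambda(u)\tilde u}{1+v'\Omega(u)v}.
$$

If the support of $\chi$ is small enough, then $\log\sigma_v\le-\frac12(1-\eta)u'\Gamma u$ on it. Also $\sigma_v<1$ on $(M\cap K)\setminus\{p\}$.

*Step 2: the cutoff $q_0$.* Put

$$
B=\tfrac12(1-3\eta)\,\Gamma^{1/2}\operatorname{sgn}(\Gamma^{1/2}A\Gamma^{1/2})\,\Gamma^{1/2},\qquad q_0=\tau\chi\,u'Bu,
$$

where $\operatorname{sgn}$ acts on eigenvalues. Let $\alpha_\pm(u)=\log\{\sigma_v\kappa(\pm q_0/\sigma_v)/\kappa\}$. The derivative of $\log\kappa(x)$ at zero is $1/\tau$. Therefore
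$$\alpha_\pm=\log\sigma_v\pm u'Bu\,\{1+O(|u|^2)\}.$$
For a small enough support, $\alpha_\pm\le-\frac\eta2u'\Gamma u$ on it, and $\alpha_\pm<0$ on $(M\cap K)\setminus\{p\}$. By (10), only an arbitrarily small neighborhood of $p$ matters for the maximum regret.

*Step 3: the remaining coefficients.* For $j\geq1$, the function $q_j$ first enters $\log\rho_\pm$ at order $\epsilon^j$. It does so linearly, with a positive slope for $\rho_+$ and a negative slope for $\rho_-$. So, for any $\tilde v$, we can choose $q_1,q_2,q_3$ in turn near $p$ so that

$$
\log(\rho_\pm/\kappa)=\alpha_\pm(u)+\epsilon\alpha_1(u)+\epsilon^2\alpha_2(u)+\epsilon^3\alpha_3(u)+O(\epsilon^4),\tag{20}
$$

with the same smooth $\alpha_1,\alpha_2,\alpha_3$ for both signs.

By (12), $q_1$ and $\alpha_1$ are smooth functions of $(u,q_0(u))$ and do not depend on $\tilde v$. By (13), they equal $b_v$ and zero when $q_0=0$. Thus $q_1(p)=b_v(p)$ and $\alpha_1=O(|u_1|^2)$.

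At order $\epsilon^2$, the field $\tilde v$ acts only through the asymptotic variance. On $\{u_1=0\}$ we have $q_0=0$, so there it adds $v'\Omega\tilde v/(1+v'\Omega v)$ to $\alpha_2$. Near $p$, take $\tilde v=D\binom{x+\lambda u_0}{0}$. The added term is
$$-u_0'H_{00}(x+\lambda u_0)+O(|x||u_0|^2+\lambda|u_0|^3).$$
Choose $x$ to cancel the gradient of $\alpha_2(\cdot,0)$ at zero, and then take $\lambda$ large. Near zero this gives
$$\alpha_2(u)\le\alpha_2(0)-|u_0|^2+C|u_1|.$$

For large $n$, the right side of (20) then exceeds $\epsilon^2\alpha_2(0)+\epsilon^3\alpha_3(0)$ by at most
$$-c|u_1|^2+C\epsilon^2|u_1|-\epsilon^2|u_0|^2+C\epsilon^3|u_0|+O(\epsilon^4)\le C'\epsilon^4.$$
So the resulting rule satisfies

$$
\sup_{\theta\in K}\sqrt n\,R_n(\delta,\theta)\le\kappa\{1+\epsilon^2\alpha_2(0)+\epsilon^3\alpha_3(0)\}+O(\beta^2).\tag{21}
$$

*Step 4: the constants.* Proposition 2 applies to this rule. Since $\Gamma\Sigma=B\Sigma=0$, the prior has $E|u_1|^2=O(\epsilon^3)$. Averaging (20), and again dropping odd powers, gives

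$$
\frac{\sqrt n\,\mathcal B_n}\kappa=1+\epsilon^2\alpha_2(0)+\epsilon^3\Big\{\alpha_3(0)-\frac\tau2\operatorname{tr}\Gamma(A_++A_-)+\tau\operatorname{tr}(BA)\Big\}+O(\beta^2).
$$

Equation (18), with the present $v$, expands the same number. Comparing coefficients,

$$
\alpha_2(0)=c_*,\qquad \alpha_3(0)=-\tau\operatorname{tr}(BA)=-\frac\tau2(1-3\eta)\|\Gamma^{1/2}A\Gamma^{1/2}\|_1 .
$$

Insert these in (21) and let $\eta\to0$.

In (b) and (c), a diagonal choice of the tuning constants gives a single sequence of rules that attains the expansion. □

### Proof of Corollary 1

Take $v=q=0$, an interior point $p\in M_*$, and the two points on its normal curve where $g/\epsilon=\pm\tau$. By (12), the scaled regrets of $\delta_{0,0}$ at these points are
$$\kappa\{1\mp\epsilon b_0(p)/\tau\}+O(\epsilon^2).$$
By (11), $E|\hat\delta-\delta_{0,0}|=E\Psi(-|T|/\beta)\le C\beta$. Take $\beta=\epsilon/y_0$, let $y_0\to\infty$, and compare with Theorem 1(a). The claim follows because $b_0$ is continuous and the interior points are dense in $M_*$. □
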